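# Loss functions that link model estimation to model evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract**: Models are usually calibrated with the loss function by which they will be judged, on the premise that the best calibrated model also has the lowest expected test loss. We determine when this premise is exact for test cases drawn independently from the calibration sample itself. We consider nonnegative loss functions that depend only on the empirical distribution of the cases, tend to zero at perfect predictions, are positive at partly exact predictions of non-constant observations, and are the limits of their expected test losses. We prove that such a loss function preserves all model rankings at all sufficiently large test sizes if and only if it is additive or pairwise. The latter means that it averages, over pairs of cases, a kernel that vanishes on identical cases. No differentiability or convexity is assumed. Within this class, we identify every translation and scale invariant solution. The solutions include a bounded pairwise version of Willmott's index of agreement, and none of them is consistent for the mean or the median. The original index and its norm ratio variant can reverse a ranking by almost their entire range at every test size of at least two.

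**Keywords**: extremum estimation; index of agreement; loss function; model calibration; model evaluation; *U*-statistics

## 1. Introduction

A modeler who knows how predictions will be scored is advised to fit the model with the same loss function ([1], [2]). For additive loss functions this advice has a firm basis, since averaging commutes with expectation and consistent *M*-estimators correspond to consistent loss functions [3].

Many metrics used in the environmental sciences are not additive. For predictions $\boldsymbol z=(z_1,\dots,z_n)^{\mathrm T}$ and observations $\boldsymbol y=(y_1,\dots,y_n)^{\mathrm T}$ with sample mean $\mu(\boldsymbol y)$, Willmott's index of agreement [4] corresponds to the loss function

$$L_W(\boldsymbol z,\boldsymbol y):=\frac{\sum_{i}(z_i-y_i)^2}{\sum_{i}(|z_i-\mu(\boldsymbol y)|+|\mu(\boldsymbol y)-y_i|)^2}\tag{1.1}$$

Tyralis and Papacharalampous [5] studied the extremum estimator defined by $L_W$ and introduced the norm ratio variant

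$$L_{\mathrm{NR}_2}(\boldsymbol z,\boldsymbol y):=\frac{\|\boldsymbol z-\boldsymbol y\|_2^2}{(\|\boldsymbol z-\mathbf 1\mu(\boldsymbol y)\|_2+\|\mathbf 1\mu(\boldsymbol y)-\boldsymbol y\|_2)^2}\tag{1.2}$$

In their simulations, each fitted model had the best test performance under its own training loss. They pointed out that no theory connects estimation and evaluation for non-additive loss functions, and therefore examined the connection empirically.

Here we treat this connection as a property of model rankings and ask which loss functions possess it. We obtain the following results:

(i) Under assumptions (L1)–(L3) of Section 3.1, the calibration ranking carries over to the expected test ranking at all sufficiently large test sizes if and only if the loss function is additive or pairwise (Theorem 1). Thus, a requirement on long test sets alone forces the loss function to be determined by its values on one or two cases.

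(ii) The loss functions $L_W$ and $L_{\mathrm{NR}_2}$ lack this property at every test size $m\ge2$, and the reversal can cover almost the whole interval $[0,1]$.

(iii) Under (L1)–(L3), we list all translation and scale invariant loss functions that have the property. One of them is a pairwise index of agreement, which has a calibration guarantee for independent and identically distributed (IID) data and finite model families, without moment conditions.

(iv) No loss function on that list is consistent for the mean or the median.

Section 2 formulates the problem and reviews related work. Section 3 states the characterization, and Section 4 applies it to the index of agreement. Sections 5 and 6 contain the discussion and conclusions. Notation is collected in Appendix A and proofs in Appendix B.

## 2. Theoretical background

### 2.1 Loss functions defined on samples

Let $I\subseteq\mathbb R$ be a non-degenerate interval. A *case* is a pair $\omega=(z,y)\in I^2$ of a prediction and an observation. It is *exact* if $z=y$. A loss function assigns a number $L(\boldsymbol z,\boldsymbol y)\in[0,\infty)$ to every sample of $n\ge1$ cases.

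Besides $L_W$ and $L_{\mathrm{NR}_2}$, examples include their variants $L_{\mathrm{KBB}}$ [6] and $L_{\mathrm{NR}_p}$ [5], and $1-\mathrm{NSE}$, where NSE is the Nash-Sutcliffe efficiency [7]. These expressions degenerate when $\boldsymbol y$ is constant, and we set them to zero there. Any other value that does not depend on $\boldsymbol z$ would give the same rankings throughout.

### 2.2 Extremum estimation and expected test loss

An extremum estimator [8] minimizes $L(\boldsymbol z,\boldsymbol y)$ over the prediction vectors that a model can produce. To separate the effect of the loss function from overfitting and distribution shift, we let the test cases come from the calibration sample itself. For independent uniform indices $\underline i_1,\dots,\underline i_m$ in $\{1,\dots,n\}$, the expected test loss is

$$R_m(\boldsymbol z,\boldsymbol y):=\mathbb E\big[L\big((z_{\underline i_1},\dots,z_{\underline i_m}),(y_{\underline i_1},\dots,y_{\underline i_m})\big)\big]\tag{2.1}$$

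We say that $L$ *links estimation and evaluation at size $m$* if, for all $n$ and all $\boldsymbol z,\boldsymbol z',\boldsymbol y\in I^n$,

$$L(\boldsymbol z,\boldsymbol y)\le L(\boldsymbol z',\boldsymbol y)\ \Rightarrow\ R_m(\boldsymbol z,\boldsymbol y)\le R_m(\boldsymbol z',\boldsymbol y)\tag{2.2}$$

Equivalently, in every model, each minimizer of the calibration loss minimizes the expected test loss. The requirement concerns order only, and it compares only predictions of the same observations.

### 2.3 Additive and pairwise loss functions

Write $\omega_i=(z_i,y_i)$. A loss function is *additive* if

$$L(\boldsymbol z,\boldsymbol y)=\frac1n\sum_{i=1}^nS(\omega_i)\tag{2.3}$$

and *pairwise* if

$$L(\boldsymbol z,\boldsymbol y)=\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^nK(\omega_i,\omega_j),\qquad K\text{ symmetric},\quad K(\omega,\omega)=0\tag{2.4}$$

A pairwise loss function is $(n-1)/n$ times a *U*-statistic of order two [9]. Examples are the variance of the errors and their Gini mean difference, which underlies rank regression [10]. Minimization of *U*-statistics is studied in [11]. Taking expectations gives

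$$R_m=L\quad\text{(additive)},\qquad R_m=(1-1/m)L\quad\text{(pairwise)}\tag{2.5}$$

Both classes therefore satisfy eq. (2.2). Our subject is the converse.

### 2.4 Related results

The closest antecedent of eq. (2.2) is Rendle's consistency under sampling for recommender metrics [12]. He showed that the area under the ROC curve has this property and that several other metrics do not. Dembczyński et al. [13] compared population utility with expected test utility for non-decomposable classification metrics.

Distortions caused by sample-dependent normalization were noted by Murphy [14]. Pohle et al. [15] analyzed them for relative scores and showed that ratios of average scores behave well asymptotically. The expected Nash-Sutcliffe loss on finite series targets a data-weighted mean [16], while training and test metrics for Kling-Gupta linear regression have common limits [17]. These results concern specified metrics or limiting behavior. We are not aware of an earlier classification of the loss functions that satisfy eq. (2.2).

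Our proofs use the classical fact that sample expectations are polynomials in the underlying probabilities [18], the eigenvalues of the Bernstein operator [19], and the maximum principle for finite Markov chains.

## 3. Linking estimation and evaluation

### 3.1 Assumptions

**(L1)** $L$ depends only on the empirical distribution of the cases. That is, it is unchanged by reordering the sample or by repeating the whole sample several times.

**(L2)** $L(\boldsymbol z,\boldsymbol y)\to L(\boldsymbol y,\boldsymbol y)=0$ as $\boldsymbol z\to\boldsymbol y$. Moreover, $L(\boldsymbol z,\boldsymbol y)>0$ if $\boldsymbol y$ is non-constant and some, but not all, cases are exact.

**(L3)** $R_m(\boldsymbol z,\boldsymbol y)\to L(\boldsymbol z,\boldsymbol y)$ as $m\to\infty$, for each fixed sample.

These assumptions hold for $L_W$, for $L_{\mathrm{KBB}}$ and $L_{\mathrm{NR}_p}$ with $1<p<\infty$, and for $1-\mathrm{NSE}$. To check (L3), fix a sample with non-constant $\boldsymbol y$. Each of these loss functions is continuous in the relative frequencies of the cases at that sample, and is $O(m)$ on its test sets of size $m$. Any fixed deviation of the frequencies has exponentially small probability, so (L3) follows.

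### 3.2 The characterization

**Theorem 1.** *Let $L$ satisfy (L1)–(L3). The following statements are equivalent.*

*(a) $L$ links estimation and evaluation at every size $m\ge2$.*

*(b) For some $m_0\ge2$, $L$ links estimation and evaluation at every multiple of $m_0$.*

*(c) For some $m_0\ge2$, there are no multiples $m,m'$ of $m_0$ and vectors $\boldsymbol z,\boldsymbol z',\boldsymbol y$ such that*

$$R_m(\boldsymbol z,\boldsymbol y)<R_m(\boldsymbol z',\boldsymbol y)\quad\text{and}\quad R_{m'}(\boldsymbol z,\boldsymbol y)>R_{m'}(\boldsymbol z',\boldsymbol y)\tag{3.1}$$

*(d) $L$ is additive or pairwise.*

In particular, nothing is gained by requiring eq. (2.2) only for sufficiently large $m$, or only for multiples of 365 cases. The two classes cannot be mixed either. The sum of the mean squared error (MSE) and the error variance belongs to neither class, so its expected rankings depend on the test size.

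The substance of the theorem is the implication from (c) to (d), which has two parts. Proof B.1 shows that compatible rankings force $R_m$ to be proportional to $L$, with a factor that may depend on the distribution of the observations. Proofs B.2–B.5 show that this factor can only be $1$ or $1-1/m$. Proof B.6 then identifies $L$.

### 3.3 Role of the assumptions

Both parts of (L2) are needed. Let $L=p^2$, where $p$ is the proportion of inexact cases. Then $R_m=p^2+p(1-p)/m$ increases with $p$, so (a) holds while (d) fails. This example violates only the continuity in (L2).

Next, put $d_i=z_i-y_i$ and

$$L=n^{-3}\sum_{i,j,k}|(d_i-d_j)(d_j-d_k)(d_k-d_i)|\tag{3.2}$$

Then $R_m=(1-1/m)(1-2/m)L$, so again (a) holds while (d) fails. This example violates only the positivity in (L2), because it does not detect a single error.

## 4. Applications

In this section $I=\mathbb R$. Translation and scale invariance mean that $L$ is unchanged when the same map $x\mapsto cx+c'$, $c\ne0$, is applied to predictions and observations.

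### 4.1 The index of agreement

For the usual dimensionless metrics, the link fails at each individual test size (see Proof B.7).

**Proposition 1.** *Let $L$ satisfy (L1) and (L2), be scale invariant, and be jointly continuous in $(\boldsymbol z,\boldsymbol y)$ wherever $\boldsymbol y$ is non-constant. Then eq. (2.2) fails for every $m\ge2$. For $L=L_W$ and $L=L_{\mathrm{NR}_2}$, given $m\ge2$ and $\delta>0$, there are $\boldsymbol z,\boldsymbol z',\boldsymbol y$ with*

$$L(\boldsymbol z,\boldsymbol y)<\delta,\quad L(\boldsymbol z',\boldsymbol y)>1-\delta,\quad R_m(\boldsymbol z,\boldsymbol y)>1-\delta,\quad R_m(\boldsymbol z',\boldsymbol y)<\delta\tag{4.1}$$

The construction uses one rare large observation, such as a flood, which sets the scale in calibration and is absent from most test sets.

### 4.2 A pairwise index of agreement

Theorem 1 identifies every way of restoring the link within our class while keeping both invariances (see Proof B.8).

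**Corollary 1.** *Let $L$ satisfy (L1)–(L3). Then $L$ is translation and scale invariant and satisfies the equivalent statements of Theorem 1 if and only if, for a symmetric function $\varphi$,*

$$L(\boldsymbol z,\boldsymbol y)=\frac1{n^2}\sum_{i,j:\,y_i\ne y_j}\varphi\Big(\frac{z_i-y_i}{y_j-y_i},\frac{z_j-y_j}{y_i-y_j}\Big)\tag{4.2}$$

Evaluating $L_W$ at predictions $(u,1-v)$ and observations $(0,1)$ gives

$$\varphi_W(u,v)=\frac{u^2+v^2}{\max\{u,1-u\}^2+\max\{v,1-v\}^2}\tag{4.3}$$

We write $L_{\mathrm{PW}}$ (pairwise Willmott) for eq. (4.2) with $\varphi=\varphi_W$. It takes values in $[0,1]$, satisfies (L1)–(L3), and for non-constant $\boldsymbol y$ vanishes only at $\boldsymbol z=\boldsymbol y$. It is continuous in $\boldsymbol z$. In line with Proposition 1, it is not jointly continuous where observations tie.

Suppose now that $\hat\theta$ minimizes $L_{\mathrm{PW}}$ over a fixed finite family $\Theta$ of measurable prediction rules, using $n\ge2$ IID predictor-observation pairs from an arbitrary distribution. Let $\mathcal R_m(\theta)$ be the expected loss of rule $\theta$ on $m$ new IID pairs. With probability at least $1-\delta$, simultaneously for all $m\ge2$,

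$$\mathcal R_m(\hat\theta)-\min_{\theta\in\Theta}\mathcal R_m(\theta)\le\sqrt{2\log(2|\Theta|/\delta)/\lfloor n/2\rfloor}\tag{4.4}$$

This is a standard consequence of the pairwise form, included in Proof B.8.

### 4.3 Predicting the mean or the median

Partition a sample into groups, for instance by the value of a predictor. We call $L$ *consistent* for a possibly set-valued functional if, for every sample and partition, predicting any value of that functional in each group minimizes $L(\cdot,\boldsymbol y)$ among the vectors that are constant on groups. Proof B.9 establishes the following.

**Corollary 2.** *Let $L$ satisfy (L1)–(L3) and the equivalent statements of Theorem 1. If $L$ is translation and scale invariant, then it is consistent neither for the mean nor for the median.*

### 4.4 A numerical example

Take $\boldsymbol y=(0,1,5)^{\mathrm T}$. Model #1 predicts $(1,1,5)^{\mathrm T}$ and model #2 predicts $(0,1,7)^{\mathrm T}$. Table 1 follows by enumerating the test sets. Calibration with $L_W$ selects model #1, although its expected test loss is about three to four times that of model #2. The MSE and $L_{\mathrm{PW}}$ prefer different models, but each keeps its preference in evaluation.

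Table 1. Calibration losses and expected test losses. The lower value in each comparison is in bold.

| Loss function | Model | $L$ | $R_2$ | $R_3$ |
|---|---|---|---|---|
| MSE | #1 | **0.3333** | **0.3333** | **0.3333** |
| MSE | #2 | 1.3333 | 1.3333 | 1.3333 |
| $L_W$ | #1 | **0.0204** | 0.1165 | 0.1282 |
| $L_W$ | #2 | 0.0476 | **0.0291** | **0.0428** |
| $L_{\mathrm{PW}}$ | #1 | 0.1165 | 0.0583 | 0.0777 |
| $L_{\mathrm{PW}}$ | #2 | **0.0291** | **0.0146** | **0.0194** |

## 5. Discussion

Statement (c) of Theorem 1 makes no reference to calibration. Since $R_m$ is also the objective of training on minibatches of size $m$ drawn with replacement, the theorem identifies the loss functions satisfying (L1)–(L3) whose preferences do not depend on the batch size.

The theorem is compatible with the simulations in [5]. For a fixed sample and two models with different losses, (L3) ensures that the expected test ranking is eventually correct. However, the required test size depends on the sample and the models. Theorem 1 shows that a threshold valid for all samples and models exists only for additive and pairwise loss functions.

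The scope has three limits. First, eq. (2.2) covers all models, including misspecified ones, so it asks for more than the identification of a correctly specified functional studied in [3]. Second, (L1) excludes metrics that use temporal order or depend explicitly on the sample size, such as general *U*-statistics of higher order. Third, the pairwise identity in eq. (2.5) uses independence and need not hold for serially dependent test cases.

Corollary 2 describes a choice that a modeler has to make. If the target is the mean or the median and the link is required, then normalization by the test sample cannot deliver both invariances. A scale fixed in advance remains available, because it preserves additivity.

## 6. Conclusions

Among loss functions that satisfy (L1)–(L3), the additive and pairwise ones are exactly those whose calibration rankings carry over to all sufficiently long test sets drawn independently from the calibration sample. The index of agreement loss function and its norm ratio variant belong to neither class. Averaging the index over pairs of cases restores the link and keeps its bounds and invariances, although no invariant loss function with the link in this class is consistent for the mean or the median.

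## Appendix A Notation

**Multi-indices and simplices.** For a vector $\nu$ of nonnegative integers, put

$$|\nu|:=\sum_a\nu_a,\qquad q^\nu:=\prod_aq_a^{\nu_a},\qquad\binom m\nu:=\frac{m(m-1)\cdots(m-|\nu|+1)}{\prod_a\nu_a!}\tag{A.1}$$

For a finite set $\mathcal Y$, let $\Sigma$ be the simplex of probability vectors on $\mathcal Y$, with vertices $e_a$. The interior of a face means its relative interior, and a vertex is its own interior. The $m$-grid consists of the points $\nu/m$ with $|\nu|=m$.

**Bernstein polynomials.** For a function $f$ on the rational points of $\Sigma$, define the homogeneous polynomial

$$B_mf(q):=\sum_{|\nu|=m}\binom m\nu f(\nu/m)\,q^\nu\tag{A.2}$$

We use two standard facts.

(F1) The monomials $q^\nu$, $|\nu|=m$, are linearly independent on every nonempty open subset of $\Sigma$. Hence the values on such a set of a homogeneous polynomial with vector coefficients span the same space as its coefficients.

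(F2) If $f$ is a polynomial of degree $d\le m$ on $\Sigma$, then $B_mf-\prod_{i=0}^{d-1}(1-i/m)\,f$ has lower degree. Moreover, $B_m$ fixes affine functions, and $B_m(q_aq_b)=(1-1/m)q_aq_b$ on $\Sigma$ for $a\ne b$. These statements follow from the factorial moments of the multinomial distribution.

**Distributions.** By (L1), we may write $L(P)$ for a finitely supported distribution $P$ of cases with rational probabilities. The expected loss $R_m(P)$ of $m$ independent cases is defined for every finitely supported $P$ and is a polynomial in its probabilities. The *marginal* of $P$ is the distribution of the observation.

**Rational dependence.** A quantity is *rational in $m$* on a set of numbers if it agrees there with a rational function that has no pole in that set. Two such quantities that agree for infinitely many $m$ agree on the whole set.

## Appendix B Proofs

In Proofs B.1–B.5 we assume (L1)–(L3) and statement (c) of Theorem 1. We write $M$ for the set of positive multiples of $m_0$.

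**Proof B.1** (Compatible rankings imply proportionality): Fix a finite set $\mathcal Y\subset I$ with at least two points. We show that for each $m\in M$ and each rational interior $q\in\Sigma$ there is $\alpha_m(q)>0$ such that

$$R_m(P)=\alpha_m(q)L(P)\quad\text{for all rational }P\text{ with marginal }q\tag{B.1}$$

*(i) A local expansion.* Two rational distributions with the same marginal can be realized as samples with the same $\boldsymbol y$. Approximating marginal and conditional probabilities by rationals, we see that the reversal (3.1) is excluded for any two finitely supported distributions with a common marginal.

Let $q$ be any interior point. Let $P_0$ be the distribution of exact cases with marginal $q$. For $P\ne P_0$ with marginal $q$, put $P_\tau=(1-\tau)P_0+\tau P$. The polynomial $R_m(P_\tau)$ vanishes at $\tau=0$. Its derivative there is $m$ times the expected loss of one case from $P$ together with $m-1$ cases from $P_0$. This is positive by (L2).

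Let $P^*$ have marginal $q$, use a fixed wrong prediction for one value in $\mathcal Y$, and be exact otherwise. By the analytic inverse function theorem, there is a convergent series such that, for $P=P^*$ and small $\tau\ge0$,

$$R_m(P_\tau)=\sum_{d\ge1}\psi_{m,d}(q)\,R_{m_0}(P_\tau)^d\tag{B.2}$$

Solving successively for the coefficients shows that each $\psi_{m,d}$ is continuous in $q$, with $\psi_{m,1}>0$.

The same series works for every other $P\neq P_0$ with marginal $q$. Indeed, for small $\tau>0$ there is a small $\tau^*>0$ with $R_{m_0}(P_\tau)=R_{m_0}(P^*_{\tau^*})$. Apply (c) to $P_\tau$ and $P^*_{\tau^*\pm\eta}$ and let $\eta\downarrow0$. This gives $R_m(P_\tau)=R_m(P^*_{\tau^*})$. Hence eq. (B.2) holds as an identity of power series in $\tau$.

*(ii) Reduction to samples with one error.* Fix $a\in\mathcal Y$ and a sequence $z_1,z_2,\ldots\in I\setminus\{a\}$ tending to $a$. Consider a sample with observation counts $\nu$, in which $j$ of the $\nu_a$ observations equal to $a$ are predicted by $z_k$ and all other cases are exact. Let $\ell(\nu,j)$ be the sequence, indexed by $k$, of its losses. By (L2) it tends to zero, and by (L1)

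$$\ell(i\nu,ij)=\ell(\nu,j),\qquad i=1,2,\ldots\tag{B.3}$$

Define

$$\varepsilon:=\sum_{|\nu|=m_0}\sum_{j=0}^{\nu_a}\ell(\nu,j),\qquad V:=\operatorname{span}\{\ell(\nu,1):|\nu|=m_0,\ \nu_a\ge1\}\tag{B.4}$$

The sequence $\varepsilon$ is positive and tends to zero, and $V$ is finite-dimensional. Fix $N\ge1$. In the algebra of bounded sequences, let $J$ be the ideal of sequences that are $O(\varepsilon^{N+1})$. We claim that

$$\ell(\nu,j)\in V+J\quad\text{whenever }|\nu|\in M\text{ and }0\le j\le\nu_a\tag{B.5}$$

Take for $P$ the distribution that predicts $z_k$ for $a$ and is exact otherwise. Let $p_{m,j}(q)$ be the resulting sequence of coefficients of $\tau^j$ in $R_m(P_\tau)$. Given the counts $\nu$, the number of errors is binomial with parameters $\nu_a$ and $\tau$. With $\Delta$ the forward difference in the second argument, it follows that

$$p_{m,j}(q)=\sum_{|\nu|=m,\ \nu_a\ge j}\binom m\nu\binom{\nu_a}j\,\Delta^j\ell(\nu,0)\,q^\nu\tag{B.6}$$

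By eq. (B.2), $p_{m,1}(q)=\psi_{m,1}(q)p_{m_0,1}(q)\in V$. So (F1) gives $\ell(\nu,1)\in V$ whenever $|\nu|\in M$ and $\nu_a\ge1$.

Put $D=Nm_0$. The polynomial $R_{m_0}(P_\tau)$ has degree at most $m_0$ and coefficients that are $O(\varepsilon)$. For $j>D$, only the terms with $N<d\le j$ in eq. (B.2) contribute to $p_{m,j}(q)$, so $p_{m,j}(q)\in J$. By (F1), $\Delta^j\ell(\nu,0)\in J$ for $D<j\le\nu_a$. Newton's formula now shows that, modulo $J$, the map $j\mapsto\ell(\nu,j)$ is a polynomial of degree at most $D$.

Apply this to $H\nu$, where $H=D!$ and $\nu_a\ge1$. The polynomial takes values in $V$ at the $D+1$ points $0,H/1,\dots,H/D$, because $\ell(H\nu,H/i)=\ell(i\nu,1)$ by eq. (B.3). By Lagrange interpolation all its values lie in $V$ modulo $J$. In particular, $\ell(\nu,j)=\ell(H\nu,Hj)\in V+J$. This proves eq. (B.5), the case $\nu_a=0$ being trivial.

*(iii) The expansion is linear.* Suppose that $\psi_{m,d}\not\equiv0$ for some $m\in M$ and $d\ge2$. Then it has no zero on some nonempty open set. By (F1), we can choose points $q$ in that set whose sequences $p_{m_0,1}(q)$ form a basis $u_1,\dots,u_v$ of $V$.

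At each chosen point, compare the coefficients of $\tau^d$ in eq. (B.2). The $d$th term contributes a nonzero multiple of $u_i^d$. All the $p_{m,j}(q)$ and $p_{m_0,j}(q)$ lie in $V+J$ by eq. (B.5). Hence, modulo $J$, each $u_i^d$ equals a polynomial in $u_1,\dots,u_v$ of total degree at most $d-1$.

By repeated reduction of the total degree, the algebra generated by $1$ and $V$ modulo $J$ is spanned by the $d^v$ monomials whose exponents are all below $d$. By eq. (B.5), this algebra contains $1,\varepsilon,\dots,\varepsilon^N$. These are linearly independent modulo $J$, since $\varepsilon$ is positive and tends to zero. Thus $N+1\le d^v$. But $d$ and $v$ do not depend on $N$, which is a contradiction.

*(iv) Conclusion.* Eq. (B.2) is therefore a linear identity between polynomials. Setting $\tau=1$ gives $R_m(P)=\psi_{m,1}(q)R_{m_0}(P)$. For rational $q$, let $m\to\infty$ in $M$. By (L3), $\psi_{m,1}(q)$ tends to $\beta(q):=L(P^*)/R_{m_0}(P^*)>0$, and $L(P)=\beta(q)R_{m_0}(P)$ for every rational $P$ with marginal $q$. Eq. (B.1) follows with $\alpha_m=\psi_{m,1}/\beta$. ■

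**Proof B.2** (Two cases): Choose a wrong prediction $z_a\ne a$ for each $a\in I$. In Proofs B.2–B.5, fix a finite $\mathcal Y\subset I$ with at least three points. For rational $q\in\Sigma$, let $g_a(q)$ be the loss when the marginal is $q$, the value $a$ is predicted by $z_a$, and all other cases are exact. By (L2), $g_a(q)=0$ if $q_a=0$ and $g_a(q)>0$ if $0<q_a<1$.

Put $g=(g_a)_{a\in\mathcal Y}$ and $h=\sum_ag_a$. Applying eq. (B.1) on each face, and setting $\alpha_m=1$ at the vertices, gives

$$B_mg(q)=\alpha_m(q)g(q),\qquad m\in M\tag{B.7}$$

For any linear combinations $f,f'$ of the $g_a$, we obtain the polynomial identity

$$B_mf\cdot B_{m'}f'=B_{m'}f\cdot B_mf',\qquad m,m'\in M\tag{B.8}$$

Consider a face of positive dimension and its $m$-grid points with $h>0$, where $m\in M$. At an interior grid point, $f/h=B_mf/B_mh$ is an average of $f/h$ over all these points, with strictly positive weights. Consequently, if $f/h$ attains its maximum or minimum over these points in the interior, it is constant on them.

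If $h(e_a)=0<h(e_b)$, then on the edge $ab$ the ratio $g_a/h$ has a positive interior maximum and vanishes at $e_b$. This is impossible, so one of the following holds.

*Case 1: $h$ is positive at all vertices.* We put $r=1$ and $f_b=\sum_{a\ne b}g_a$. Then $f_b$ vanishes at $e_b$ and is positive elsewhere.

*Case 2: $h$ vanishes at all vertices.* We put $r=2$. By the maximum principle, $g_b/g_a$ equals a constant $\kappa_{ab}>0$ inside the edge $ab$, since any two rational points lie on a common grid. Define

$$f_b=\sum_{a\ne b}\kappa_{ab}g_a-g_b\tag{B.9}$$

This function vanishes on the edges through $e_b$ and is positive inside all other edges. It is also positive inside every face of dimension at least two, by induction on the dimension. Indeed, on such a face $f_b/h$ is nonnegative at the boundary grid points with $h>0$, and positive at some of them. A nonpositive interior value would give an interior minimum and force a nonpositive constant. Thus $f_b(q)>0$ whenever $q$ has two positive coordinates other than $q_b$. ■

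**Proof B.3** (Rationality along rays from a vertex): Fix $b\in\mathcal Y$ and let $\nu$ be indexed by $\mathcal Y\setminus\{b\}$. Write $g[\nu;m]$ for the value of $g$ at the point with $q_a=\nu_a/m$ for $a\ne b$. Call a rational number $m\ge\max\{|\nu|,1\}$ *admissible*, excluding $m=1$ in Case 2. We show that there is a positive function $w$, independent of $b$ and $\nu$, such that

$$g[\nu;m]/w(1/m)\ \text{ is rational in }m\text{ on the admissible set}\tag{B.10}$$

In Case 1, $w=1$. In Case 2, $w(t)=w(1-t)$, and $h((1-t)e_b+te_a)$ is a positive multiple of $w(t)$ on every edge.

*(i) Sizes in $M$.* Substitute $q_b=1$ and $q_a=s_a$, $a\ne b$, in $B_mg$ and call the result $G_m(s)$. Its coefficient of $s^\nu$ is $\binom m\nu g[\nu;m]$. In Case 1, its $b$th component has a positive constant term. In Case 2, its $a$th component, for $a\ne b$, is $s_a$ times a polynomial with a positive constant term. In both cases, eq. (B.8) yields a scalar formal power series $C_m$ with

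$$G_m=C_mG_{m_0},\qquad C_m(0)>0\tag{B.11}$$

In Case 1, $C_m(0)=1$.

Let $\gamma_\nu(m)$ be the coefficient of $s^\nu$ in $C_m/C_m(0)$. We claim that it is rational in $m$ on $\{m\in M:m\ge|\nu|+r-1\}$, and use induction on $|\nu|$, starting from $\gamma_0=1$.

Let $\nu\ne0$. In Case 1, put $j=b$ and $\nu^+=\nu$. In Case 2, choose $j\ne b$ such that $\nu^+=\nu+e_j$ has at least two positive entries. This is possible because $|\mathcal Y|\ge3$. In both cases $f_b[\nu^+;m]>0$.

After the same substitution, $B_{m_0}f_b$ has no terms of degree below $r$. By eq. (B.11), $\binom m{\nu^+}f_b[\nu^+;m]/C_m(0)$ is therefore a fixed linear combination of the $\gamma_{\nu'}(m)$ with $|\nu'|<|\nu|$, so it is rational in $m$. By eq. (B.7), the ratio $g_j/f_b$ at this point equals $B_{m_0}g_j/B_{m_0}f_b$, which is also rational in $m$. Hence so is $\binom m{\nu^+}g_j[\nu^+;m]/C_m(0)$.

By eq. (B.11), this last quantity is a positive constant times $\gamma_\nu(m)$, plus a fixed linear combination of the $\gamma_{\nu'}(m)$ with $|\nu'|<|\nu|$. This proves the claim.

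Since $G_{m_0}$ has no terms of degree below $r-1$, it follows that $\rho_\nu(m):=g[\nu;m]/C_m(0)$ is rational in $m$ on $\{m\in M:m\ge|\nu|\}$.

*(ii) Other sizes.* Given an admissible $m$, fix a positive integer $k$ with $km\in M$. In Case 1,

$$g[\nu;m]=g[k\nu;km]=\rho_{k\nu}(km)$$

With $k$ fixed, this identity also holds for all large $m\in M$. So $\rho_{k\nu}(k\,\cdot)$ and $\rho_\nu$ are the same rational function, and eq. (B.10) follows.

In Case 2, fix $a\ne b$ and put $w_b(1/m)=g_a[e_a;m]>0$. Then

$$\frac{g[\nu;m]}{w_b(1/m)}=\frac{g[k\nu;km]}{g_a[ke_a;km]}=\frac{\rho_{k\nu}(km)}{(\rho_{ke_a}(km))_a}\tag{B.12}$$

The denominator is positive at the given $m$. As before, the last expression is the same rational function as $\rho_\nu/(\rho_{e_a})_a$. This proves eq. (B.10) with $w_b$ in place of $w$.

For $a'\ne b$, the linear terms of eq. (B.11) show that $g_{a'}[e_{a'};m]/w_b(1/m)$ is constant on $M$, hence on the admissible set. So $h$ is proportional to $w_b$ along every edge leaving $e_b$. Reading an edge from both ends gives $w_{a'}(t)\propto w_b(1-t)$ for all $a'\ne b$. As there are at least three vertices, all the $w_b$ are proportional to one function $w$, and $w(t)\propto w(1-t)$. The value $t=1/2$ shows that the last factor is one. ■

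**Proof B.4** (The edges in Case 2): We show that $w(t)$ is proportional to $t(1-t)$. Restrict attention to a triangle with vertices $a,b,c$, and write $f(i,j,k)$ for the value of $f$ at the point with $(q_a,q_b,q_c)$ proportional to $(i,j,k)$. For every integer $m\ge2$, define

$$A_m(s)=\sum_{i=0}^{m-2}\binom m{i+1}f_a(0,m-1-i,i+1)\,s^i\tag{B.13}$$

$$X_m(s)=\sum_{i=0}^{m-2}(i+1)\binom m{i+1}f_c(1,m-1-i,i)\,s^i\tag{B.14}$$

Both have positive coefficients. Substituting $q_b=1$ and $q_c=s$ gives

$$B_mf_a=sA_m(s)+O(q_a),\qquad B_mf_c=q_aX_m(s)+O(q_a^2)$$

By eq. (B.8), $X_m/A_m$ is the same rational function $\xi(s)$ for all $m\in M$.

We descend from large sizes to size two. Suppose that $X_{k+1}/A_{k+1}=\xi$ for some $k\ge2$, and put

$$E_m=X_mA_{k+1}-A_mX_{k+1}\tag{B.15}$$

regarded as a polynomial of formal degree $m+k-3$. It vanishes for all $m\in M$.

Each of its $k-1$ lowest coefficients is a linear combination, with weights polynomial in $m$, of components of the values $g[\nu;m]$ at the vertex $b$ with $|\nu|\le k-1$. Each of its $k-1$ highest coefficients is such a combination at the vertex $c$ with $|\nu|\le k$. To see the latter, substitute $i=m-2-i'$, $0\le i'\le k-2$, in eqs. (B.13) and (B.14).

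These expressions are valid for all integers $m\ge k$. By eq. (B.10) they are rational in $m$ after division by $w(1/m)$, so they also vanish at $m=k$. But $E_k$ has only $2k-2$ coefficients. Hence $E_k=0$, that is, $X_k/A_k=\xi$.

Since $M$ is unbounded, $X_k/A_k=\xi$ for all $k\ge2$. Taking $k=2$ shows that $\xi$ is a positive constant. Comparing coefficients gives

$$(i+1)f_c(1,j,i)=\xi f_a(0,j,i+1),\qquad j\ge1,\ i\ge0$$

On the edge $bc$, $f_a$ is a positive multiple of $w(q_b)$. Thus, for a constant $\kappa>0$,

$$f_c(q)=\kappa\,\frac{q_a\,w(q_b)}{1-q_b}\tag{B.16}$$

at all points proportional to $(1,j,i)$.

Fix $i,j\ge1$ and consider the ray from $e_a$ given by $q_b=j/m$, $q_c=i/m$, with rational $m>i+j$. After division by $w(1/m)$, both sides of eq. (B.16) are rational in $m$. For the right side, use eq. (B.10) at the vertex $a$ with $\nu=je_b$. The two sides agree at the infinitely many values $m=i+j+1/k$, $k=1,2,\ldots$, and hence along the whole ray. So eq. (B.16) holds at every rational interior point of the triangle.

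Exchanging $a$ and $b$ gives $f_c(q)=\kappa'q_bw(q_a)/(1-q_a)$. Therefore

$$\kappa\,\frac{w(q_b)}{q_b(1-q_b)}=\kappa'\,\frac{w(q_a)}{q_a(1-q_a)}\tag{B.17}$$

for all positive rationals with $q_a+q_b<1$. Any two values of $q_b$ can be paired with the same small $q_a$, so $w(t)/(t(1-t))$ is constant. ■

**Proof B.5** (The proportionality factor): Put $\lambda_m=(1-1/m)^{r-1}$. We show that $\alpha_m=\lambda_m$, for $m\in M$, in the interior of every face with at least $r$ vertices. By Proofs B.3 and B.4, $g[\nu;m]$ itself is now rational in $m$ on the admissible set.

We use induction on the number of vertices. For $r$ vertices, the claim is immediate in Case 1, and follows from Proof B.4 and (F2) in Case 2.

Let $\Gamma$ be a larger face, $c$ one of its vertices and $\Gamma'$ the opposite facet. For every integer $m\ge2$, define a polynomial on $\Gamma'$ by

$$\sigma_m(q')=\frac m{\lambda_m}\sum_{|\nu|=m-1}\binom{m-1}\nu g_c\Big(\frac{\nu+e_c}m\Big)(q')^\nu\tag{B.18}$$

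where $\nu$ is supported on the vertices of $\Gamma'$. For $m\in M$ and rational interior $q'\in\Gamma'$, the induction hypothesis gives

$$\lim_{t\downarrow0}\frac1t\,\frac{B_mg_c((1-t)q'+te_c)}{B_mh((1-t)q'+te_c)}=\frac{\sigma_m(q')}{h(q')}\tag{B.19}$$

By eq. (B.8), $\sigma_m$ is therefore the same polynomial $\sigma$ for all $m\in M$.

At a vertex $b$ of $\Gamma'$, use the remaining barycentric coordinates as affine coordinates. A Taylor coefficient of $\sigma_m$ of order $i$ is $m/\lambda_m$ times a linear combination, with weights polynomial in $m$, of values $g_c[\nu;m]$ with $|\nu|\le i+1$. It is thus rational in $m$ for integers $m\ge\max\{i+1,2\}$. It is constant on the large elements of $M$, hence constant. Consequently, for every integer $m\ge2$, all Taylor coefficients of $\sigma-\sigma_m$ of order below $m$ vanish at every vertex of $\Gamma'$.

Suppose that $\sigma$ has degree $d\ge2$. Since $\sigma_d$ has degree at most $d-1$, the difference $\sigma-\sigma_d$ is nonzero. Write it as a homogeneous polynomial of degree $d$ in the barycentric coordinates. Vanishing to order $d$ at $e_b$ means that no monomial contains $q'_b$. This holds for every $b$, so the difference is zero, a contradiction.

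Hence $\sigma$ is affine. For each $m\ge2$, the difference $\sigma-\sigma_m$ then has degree below $m$ and vanishes to order $m$, so $\sigma_m=\sigma$. Comparing coefficients by (F1) and (F2) gives

$$g_c((1-t)q'+te_c)=t(1-t)^{r-1}\sigma(q')\tag{B.20}$$

whenever $t=1/m$ and $q'$ lies on the $(m-1)$-grid of $\Gamma'$. For fixed rational $q'$, this covers infinitely many $t$. By eq. (B.10) at the vertex $c$, eq. (B.20) extends to all rational $t\in(0,1)$.

In Case 1, eq. (B.10) at the vertex $b$ includes the endpoint $e_c$ of the edge $bc$. Hence $\sigma(e_b)=g_c(e_c)$ for every vertex $b$ of $\Gamma'$, and $g_c(q)=g_c(e_c)q_c$ on $\Gamma$. In Case 2, eq. (B.20) gives $g_c(q)=q_c\sum_b\sigma(e_b)q_b$ on $\Gamma$, where $b$ ranges over the vertices of $\Gamma'$. Both formulas also hold when $q_c$ is $0$ or $1$.

By (F2), $B_mg_c=\lambda_mg_c$ on $\Gamma$. Since $g_c>0$ in the interior, eq. (B.7) gives $\alpha_m=\lambda_m$ there. ■

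**Proof B.6** (Theorem 1): By eq. (2.5), (d) implies (a), and (a) implies (b). Under (b), the two inequalities in eq. (3.1) would require both $L(\boldsymbol z,\boldsymbol y)<L(\boldsymbol z',\boldsymbol y)$ and its reverse. So (b) implies (c).

Assume (c). The number $r$ does not depend on $\mathcal Y$, because any two finite sets lie in a common one. By Proofs B.1 and B.5, $R_m=\lambda_mL$ for all $m\in M$ and all samples with non-constant observations.

Fix a finite set of cases with at least two distinct observations, and consider the simplex of distributions on it. The polynomials $R_m/\lambda_m$, $m\in M$, agree on a dense subset, so they coincide. By (L3), their common value is $L$ at every rational point, including those with constant observations. Thus $L$ is a polynomial on this simplex, of some degree $d\le m_0$, and $B_mL=\lambda_mL$. Unless $L$ vanishes identically there, (F2) gives

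$$\prod_{i=0}^{d-1}(1-i/m)=(1-1/m)^{r-1},\qquad m\in M\tag{B.21}$$

If $r=1$, then $d\le1$. This is eq. (2.3) with $S(\omega)=L(\delta_\omega)$, where $\delta_\omega$ is the point mass at $\omega$.

If $r=2$, then $d=2$. Moreover, $L$ vanishes at the vertices, because $B_mL=L$ there and $\lambda_m\ne1$. Writing $L$ as a quadratic form in the probabilities gives eq. (2.4) with $K(\omega,\omega')=2L((\delta_\omega+\delta_{\omega'})/2)$.

Neither $S$ nor $K$ depends on the finite set chosen, so (d) holds. ■

**Proof B.7** (Proposition 1): Fix $m\ge2$ and take

$$\boldsymbol y=(0,\epsilon,1)^{\mathrm T},\qquad\boldsymbol z=(\epsilon,\epsilon,1)^{\mathrm T},\qquad\boldsymbol z'=(0,\epsilon,1+\eta)^{\mathrm T}$$

A test set with the first case once and the second case $m-1$ times gives $\boldsymbol z$ a positive loss. By scale invariance this loss does not depend on $\epsilon>0$, so $R_m(\boldsymbol z,\boldsymbol y)\ge c_0$ for a constant $c_0>0$.

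In contrast, $R_m(\boldsymbol z',\boldsymbol y)\to0$ as $(\epsilon,\eta)\to(0,0)$. Indeed, test sets without the third case are exact, those with only the third case are covered by (L2), and the others are covered by joint continuity.

Fix $\eta>0$ such that $R_m(\boldsymbol z',\boldsymbol y)<c_0$ for all small $\epsilon$. As $\epsilon\downarrow0$, $L(\boldsymbol z,\boldsymbol y)\to0$, whereas $L(\boldsymbol z',\boldsymbol y)$ has a positive limit by (L2). This contradicts eq. (2.2).

For eq. (4.1), take $n>(m+1)/\delta$, where we may assume $\delta<1$. For $i<n$, put $y_i=z_i'=i\epsilon$ and $z_i=\sqrt\epsilon$. Put $y_n=z_n=1$ and $z_n'=1/\epsilon$. By eqs. (1.1) and (1.2), $L(\boldsymbol z,\boldsymbol y)\to0$ and $L(\boldsymbol z',\boldsymbol y)\to1$ as $\epsilon\downarrow0$.

With probability at least $1-(m+1)/n>1-\delta$, a test set omits the last case and has non-constant observations. On such a set, $\boldsymbol z'$ has zero loss. The loss of $\boldsymbol z$ tends to one, because its numerator and denominator are both asymptotic to $m\epsilon$. Since $0\le L\le1$, eq. (4.1) holds for small $\epsilon$. ■

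**Proof B.8** (Corollary 1 and eq. (4.4)): Let $L$ be invariant and satisfy (d). If $\boldsymbol y$ is constant, invariance and (L2) give $L(\boldsymbol z,\boldsymbol y)=L(c(\boldsymbol z-\boldsymbol y),\mathbf 0)\to0$ as $c\downarrow0$. So $L$ vanishes on all samples with constant observations. An additive $L$ would then vanish identically, contrary to (L2). Hence $L$ is pairwise, and $K$ vanishes when the two observations are equal.

When they differ, an affine map sends them to $0$ and $1$. This gives eq. (4.2) with $\varphi(u,v)=K((u,0),(1-v,1))$, and the reflection $x\mapsto1-x$ shows that $\varphi$ is symmetric. Conversely, eq. (4.2) is invariant and pairwise.

For eq. (4.4), note that $\underline U(\theta)=nL_{\mathrm{PW}}/(n-1)$ is a *U*-statistic of order two with kernel in $[0,1]$. If $\Lambda(\theta)$ is its mean, then $\mathcal R_m(\theta)=(1-1/m)\Lambda(\theta)$. Hoeffding's inequality for such statistics [20] states that

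$$P(|\underline U(\theta)-\Lambda(\theta)|\ge t)\le2\exp(-2\lfloor n/2\rfloor t^2)\tag{B.22}$$

Let $t$ be half the right side of eq. (4.4). By a union bound, all these deviations are below $t$ with probability at least $1-\delta$. On that event, $\Lambda(\hat\theta)\le\min_\theta\Lambda(\theta)+2t$. ■

**Proof B.9** (Corollary 2): By Corollary 1, $L$ has the form (4.2). For $y\ne b$, put

$$S_b(z,y)=\varphi\big((z-y)/(b-y),0\big)\tag{B.23}$$

By (L2), $S_b(y,y)=0$ and $S_b(z,y)>0$ for $z\ne y$. Also, $S_b(b,y)=\varphi(1,0)=:c>0$.

Form one group from $N$ exact cases with observation $b$. Form a second group from a fixed sample with empirical distribution $F$, not containing $b$, and predict it by $z$. Then $n^2L$ equals $2N\sum_iS_b(z,y_i)$, summed over the second group, plus a term that does not depend on $N$. Letting $N\to\infty$ shows that, if $L$ is consistent for the mean or the median, every value of that functional at $F$ minimizes $\mathbb E_F[S_b(z,\underline y)]$ over $z$.

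*Mean.* Take $b=1$, $u\ne0$ and $F=p\delta_0+(1-p)\delta_{u/(1-p)}$, with rational $p<1$ close to one. Comparing the mean $u$ with the prediction $b$ gives $p\,\varphi(u,0)\le c$. Letting $p\uparrow1$ yields $\varphi(u,0)\le c$ for all $u$. Now take $F=(\delta_0+\delta_2)/2$. Its mean is $b$ and has expected score $c$, whereas the prediction $0$ has expected score at most $c/2$. This is a contradiction.

*Median.* Take $b=0$ and $F=(\delta_y+\delta_1)/2$ with $y<0$. Every $z\in[y,1]$ is a median, so comparison with $z=0$ gives

$$S_0(z,y)+S_0(z,1)=2c\tag{B.24}$$

The choice $y=z=-1$ yields $S_0(-1,1)=2c$. The choice $y=-2$, $z=-1$ then yields $S_0(-1,-2)=0$, which contradicts positivity. ■
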